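\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\rr}{\mathfrak{r}}
\newcommand{\FT}{\mathcal{FT}_{\mathfrak{r}}}
\newcommand{\FTle}{\mathcal{FT}_{\le\mathfrak{r}}}
\newcommand{\dis}{\operatorname{dis}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{Bi-Lipschitz geometry of tree-based tensor formats\\ in tensor Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
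\maketitle

\begin{abstract}
Falc\'o, Hackbusch and Nouy described the tensors of fixed tree-based rank as an immersed submanifold of a tensor Banach space. We strengthen this local statement to a global one. Assume that the tensor product is continuous and that the norm dominates the injective norm. Then the geodesic distance of the manifold is equivalent to the ambient distance, always over $\C$, and over $\R$ exactly when the ranks and dimensions satisfy an explicit combinatorial condition. In these cases, for the canonical Hilbert norm and tensors of order $d$, the equivalence constant is $O(\log^{3/2}d)$, uniformly in the tree, the ranks and the dimensions. It is $O(\log d)$ for tensor trains and at most $5$ for the Tucker format. For perfect binary trees the best uniform constant is $\sqrt{\log d}$, up to powers of $\log\log d$. For general crossnorms it can be exponential in $d$.
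\end{abstract}

\noindent\emph{2020 AMS Subject Classifications:} 15A69, 46B28, 58B20, 14P10.

\noindent\emph{Key words:} Tensor spaces, Banach manifolds, Tree-based tensors, Geodesic distance, Lipschitz normal embedding.

\section{Introduction}

Optimization methods and reduced order models for high-dimensional problems often move along curves of tensors of fixed rank, while their errors are measured in the norm of the surrounding space. It is therefore natural to ask whether two tensors that are close in norm can be joined by a short curve along which the rank does not change.

Let $T_D$ be a dimension partition tree over $D=\{1,\dots,d\}$, and let $\FT$ and $\FTle$ be the sets of tensors in $\V_D=V_1\otimes\dots\otimes V_d$ with tree-based rank equal to $\rr$ and bounded by $\rr$. The main result of \cite{FHN} (Theorems 5.2 and 5.3 and Corollary 5.4) states that $\FT$ is a Banach manifold, immersed in the completion of $\V_D$, when the norm dominates the injective norm at every level of the tree. Neither an immersion nor an embedding answers the question above, because $\FT$ is not closed and its charts degenerate near tensors of lower rank.

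For a subset $Z$ of a normed space, let $\rho_Z(u,v)\in[0,\infty]$ be the infimum of the lengths of Lipschitz curves in $Z$ from $u$ to $v$. The \emph{distortion} of $Z$ is
\[
\dis(Z)=\sup\bigl\{\rho_Z(u,v)/\|u-v\| : u,v\in Z,\ u\ne v\bigr\}.
\]
For a submanifold, $\rho_Z$ is the geodesic distance, and $\dis(Z)<\infty$ means that the inclusion is a bi-Lipschitz embedding.

In this paper we decide when $\FT$ is bi-Lipschitz embedded, and we estimate the constant. We assume continuity of the tensor product and the injective norm condition for the leaves only. Theorem~\ref{main} shows that $\dis(\FT)<\infty$ for every admissible rank over $\C$, and over $\R$ if and only if $\rr$ is \emph{unobstructed} (Definition~\ref{unob}). In these cases, for the canonical Hilbert norm, $\dis(\FT)$ is at most a number $K(T_D)$ that depends on the tree alone. With absolute constants $c,C>0$, Theorems~\ref{upper} and~\ref{lower} give
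\[
K(T_D)\le C(\log d)^{3/2}\qquad\text{for every tree,}
\]
\[
c\sqrt{h/\log(2h)}\le K(T_D)\le C\sqrt h\,\log(2h)\qquad\text{for the perfect binary tree with $d=2^h$.}
\]
Moreover $K(T_D)\le C\log d$ for linear trees (tensor trains), and $K(T_D)\le5$ for the Tucker tree. None of these bounds involves singular values, ranks or dimensions. We do not determine the exact growth over all trees, nor whether the constant is bounded for tensor trains.

The local geometry of these sets has been studied in \cite{HRS,UV} in finite dimensions, in \cite{FHN15,FHN19,FHN} in Banach spaces, and in \cite{BEU} in Hilbert spaces, where curvature estimates are obtained that deteriorate near lower ranks. Connectedness for the Tucker format is treated in \cite{CLQY}, and geodesics of rank-one tensors in \cite{JSVV}. The closest results to ours concern matrices, where finite distortion is known as Lipschitz normal embedding. It was proved for $\mathrm{GL}_n^+(\R)$ by Katz, Katz, Kerner and Liokumovich \cite{KKKL}, and for matrices of bounded rank and the components of fixed rank by Kerner, Pedersen and Ruas \cite{KPR}. We know of no corresponding result for tree-based formats.

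Remark 4.2 of \cite{KPR} joins two matrices by two orthogonal segments. Combined with the successive projections of the hierarchical SVD \cite{Gra}, this idea gives a constant of order $\sqrt d$ for $\FTle$. To reach logarithmic bounds we move many vertices of the tree at once, using a flow of nested subspaces whose principal angles can be computed exactly.

The paper is organized as follows. Section~\ref{prelim} fixes notation and charts. Section~\ref{bounded} constructs short curves in $\FTle$, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{fixed} treats the manifold $\FT$ in tensor Banach spaces and ends with a consequence for time-dependent approximation.

\section{Preliminary results}\label{prelim}

Let $\K\in\{\R,\C\}$ and $d\ge2$. Let $V_1,\dots,V_d$ be Banach spaces over $\K$, and let $\V_\alpha=\bigotimes_{j\in\alpha}V_j$ be the algebraic tensor product. The tree $T_D$ has root $D$ and the singletons as leaves. The set $S(\alpha)$ of sons of an interior vertex $\alpha$ is a partition of $\alpha$ into at least two parts.

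The minimal subspace $U^{\min}_\alpha(v)$ of $v\in\V_D$ is the smallest $U\subset\V_\alpha$ with $v\in U\otimes\V_{D\setminus\alpha}$. These spaces are nested: $U_\alpha^{\min}(v)\subset\bigotimes_{\beta\in S(\alpha)}U_\beta^{\min}(v)$, see \cite[Proposition 3.1]{FHN}. For positive integers $\rr=(r_\alpha)_{\alpha\in T_D}$ with $r_D=1$, the sets $\FT$ and $\FTle$ are defined by $\dim U_\alpha^{\min}(v)=r_\alpha$ and by $\dim U_\alpha^{\min}(v)\le r_\alpha$, respectively, for all $\alpha\in T_D$. We call $\rr$ \emph{admissible} if $\FT\ne\emptyset$, and we write $r_j=r_{\{j\}}$.

The norm $\|\cdot\|_D$ on $\V_D$ is assumed to satisfy
\begin{equation}\label{norm}
\|v\|_\vee\le c_1\|v\|_D,\qquad \|v_1\otimes\dots\otimes v_d\|_D\le c_2\prod_j\|v_j\|,
\end{equation}
where $\|v\|_\vee=\sup\{|(\varphi_1\otimes\dots\otimes\varphi_d)(v)|:\varphi_j\in V_j^*,\ \|\varphi_j\|\le1\}$. The first inequality is the condition of \cite{FHN} for the finest partition. The second is the hypothesis of the underlying Tucker atlas \cite[Theorem 4.1]{FHN}. We denote the completion by $\mathbf X$.

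We shall use the standard representation by cores \cite{Hack,UV}. The edge $e$ between $\alpha$ and its father has rank $r_e=r_\alpha$. A \emph{core} at $\alpha$ is a tensor with one factor $\K^{r_e}$ for each edge $e$ at $\alpha$, and a further factor $V_j$ if $\alpha=\{j\}$. It is \emph{full} if its flattening along each of its edges $e$ has rank $r_e$. Contraction along all edges is a multilinear map $\Theta$ from tuples of cores onto $\FTle$, and $\Theta(A)\in\FT$ if and only if all cores of $A$ are full. If $B$ is full, then $A+\varepsilon B$ is full for all but finitely many $\varepsilon$. Hence $\FT$ is dense in $\FTle$ when $\rr$ is admissible.

The next proposition fixes the manifold structure. It is only a preparation, and it uses Grassmann graph coordinates at each vertex in the spirit of \cite{FHN15}.

\begin{proposition}\label{chart}
Assume \eqref{norm} and let $v\in\FT$. There are a Banach space $\mathbf E$, a continuous polynomial map $\Phi:\mathbf E\to\FTle\subset\mathbf X$, an open set $\mathcal O\ni v$ in $\mathbf X$ and an analytic map $\Psi:\mathcal O\to\mathbf E$ such that $\Psi\Phi=\id$ on $\Phi^{-1}(\mathcal O)$ and $\Phi\Psi=\id$ on $\mathcal O\cap\FTle=\mathcal O\cap\FT$. In particular, $\FT$ is a submanifold of $\mathbf X$.
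\end{proposition}

\begin{proof}
Put $U_\alpha=U^{\min}_\alpha(v)$. A subscript $S(\alpha)$ denotes the tensor product over the sons of $\alpha$. For a leaf $\{j\}$ it denotes $V_j$ or its identity map. For $\alpha\neq D$ choose a bounded projection $q_\alpha$ of $U_{S(\alpha)}$ onto $U_\alpha$, and define $\pi_\alpha=q_\alpha\pi_{S(\alpha)}:\V_\alpha\to U_\alpha$ recursively. Set
\[
\mathbf E=\prod_{\alpha\ne D}\mathcal L(U_\alpha,\ker q_\alpha)\times U_{S(D)},\qquad
M_\alpha=M_{S(\alpha)}(\id+L_\alpha),\qquad \Phi(L,z)=M_{S(D)}z .
\]
Then $\pi_\alpha M_\alpha=\id$, and $\Phi$ is continuous by the second part of \eqref{norm}.

Contracting $x\in\V_D$ with $r_\alpha$ suitable elements of $\bigotimes_{j\notin\alpha}V_j^*$ gives a map $Y_\alpha(x):U_\alpha\to U_\alpha^{\min}(x)$, linear in $x$, with $Y_\alpha(v)=\id$. By the first part of \eqref{norm}, $\pi_{S(\alpha)}Y_\alpha(x)$ and $\pi_{S(D)}x$ extend continuously to $x\in\mathbf X$. Let $\mathcal O$ be the set where all $\pi_\alpha Y_\alpha(x)$ are invertible, and put
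\[
\Psi(x)=\Bigl(\bigl(\pi_{S(\alpha)}Y_\alpha(x)(\pi_\alpha Y_\alpha(x))^{-1}-\id\bigr)_{\alpha\ne D},\ \pi_{S(D)}x\Bigr).
\]
If $x\in\mathcal O\cap\FTle$, then $\pi_\alpha$ maps $U^{\min}_\alpha(x)$ isomorphically onto $U_\alpha$, with inverse $\tilde M_\alpha=Y_\alpha(x)(\pi_\alpha Y_\alpha(x))^{-1}$. So $x\in\FT$. Nestedness gives $\tilde M_\alpha=\tilde M_{S(\alpha)}\pi_{S(\alpha)}\tilde M_\alpha$ and $x=\tilde M_{S(D)}\pi_{S(D)}x$, that is, $\Phi\Psi x=x$. If moreover $x=\Phi(L,z)$, then $U_\alpha^{\min}(x)$ lies in the range of $M_\alpha$. Hence $\tilde M_\alpha=M_\alpha$ and $\Psi(x)=(L,z)$.
\end{proof}

\begin{remark}
We do not use the atlas of \cite[Section 5]{FHN}, whose model space can be too small. If $D=\{1,2,3\}$ has the son $\{1,2\}$, that atlas requires $L_{12}=L_1\otimes\id+\id\otimes L_2$ with $L_{12}$ of finite rank. For infinite-dimensional $V_1,V_2$ this forces $L_1=L_2=0$, so those charts cannot move $U_1$ or $U_2$.
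\end{remark}

\section{The set of tensors with bounded tree-based rank}\label{bounded}

In this section and the next, all spaces are finite-dimensional Hilbert spaces and tensor products carry the canonical inner product. We define $K(T_D)$ as the supremum of $\dis(\FTle)$ over all such spaces $V_j$ and all $\rr$.

For a positive semidefinite operator $S$, write $\|x\|_S=\langle Sx,x\rangle^{1/2}$. An operator on one factor of a tensor product is extended by the identity on the others. We shall move whole subspaces rather than single tensors. The second inequality in \eqref{cost} below is what allows several such motions to run simultaneously.

\begin{definition}
Let $S\succeq0$ act on $W$. A Lipschitz path of contractions $M(t):W\to H$, $t\in[0,1]$, has \emph{cost at most $\kappa$ relative to $S$} if there is an integrable family $E(t)\succeq0$ with $\int_0^1E\preceq\kappa^2S$ such that, for almost all $t$ and all $x,y\in W$,
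\begin{equation}\label{cost}
\|\dot Mx\|\le\|x\|_{E},\qquad|\langle\dot Mx,My\rangle|\le\|x\|_{E}\,\|y\|_S .
\end{equation}
\end{definition}

The curve $M(t)x$ then has length at most $\kappa\|x\|_S$. The second inequality says that $M^*\dot M=S^{1/2}BE^{1/2}$ with $\|B\|\le1$. The cost bound is preserved by reversing time and by tensoring with an identity. It is also preserved on replacing $(M,S)$ by $(MJ,J^*SJ)$ for a contraction $J$.

\begin{lemma}\label{concat}
Let two consecutive paths have costs at most $\kappa_1,\kappa_2>0$ relative to $S_1,S_2$. Suitably parametrized, their concatenation has cost at most $\sqrt{\kappa_1^2+\kappa_2^2}$ relative to $S_1+S_2$. If $S_1=S_2=S$, it can also be parametrized to have cost at most $\kappa_1+\kappa_2$ relative to $S$.
\end{lemma}

\begin{proof}
Running the $i$-th path in time $\theta_i$, where $\theta_1+\theta_2=1$, gives $\int E\preceq\sum_i\kappa_i^2S_i/\theta_i$. Take $\theta_i$ proportional to $\kappa_i^2$ in the first case and to $\kappa_i$ in the second.
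\end{proof}

For the induction we need slightly more general trees. A \emph{network} on a finite rooted tree $\T$ assigns to each vertex a space $F_\alpha$ and an integer $r_\alpha$. Put $H_\alpha=F_\alpha\otimes\bigotimes_{\beta\in S(\alpha)}H_\beta$, and let $H$ be the space at the root. A subspace of $H$ is \emph{feasible} if it is the root member of a family $(W_\alpha)$ with
\[
W_\alpha\subset F_\alpha\otimes\bigotimes_{\beta\in S(\alpha)}W_\beta,\qquad\dim W_\alpha\le r_\alpha .
\]
Subspaces of feasible spaces are feasible. The operators with feasible range form a closed set, since they are described by rank bounds on flattenings.

\begin{definition}
Let $W,U$ be feasible, let $P_U$ be the orthogonal projection onto $U$, and put $\Gamma=P_U|_W$ and $S=1-\Gamma^*\Gamma$. Thus $\|x\|_S=\|x-P_Ux\|$. A \emph{$\kappa$-transfer} from $W$ to $U$ is a path from the inclusion of $W$ to $\Gamma$, with feasible ranges and cost at most $\kappa$ relative to $S$. We denote by $\kappa(\T)$ the infimum of those $\kappa$ for which $\kappa$-transfers exist for all networks on $\T$ and all feasible $W,U$.
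\end{definition}

A rooted tree in which each vertex has at most one son is called a \emph{chain}.

\begin{lemma}\label{chain}
A chain $\T$ with $n$ vertices has $\kappa(\T)\le2+\lceil\log_2n\rceil$.
\end{lemma}

\begin{proof}
Number the vertices starting from the leaf. We have $W_k\subset W_{k-1}\otimes F_k$ with $W_0=\K$ and $W_n=W$. Given isometries $J_k:W_k\to W_{k-1}\otimes F_k$, define
\[
M_0=1,\quad M_k=(M_{k-1}\otimes1)J_k,\quad p_k=M_kM_k^*,\quad\delta_k=p_{k-1}-p_k,\quad\bar p_k=\tfrac12(p_{k-1}+p_k).
\]
On $H$ we have $1=p_0\succeq p_1\succeq\dots\succeq p_n$, so the $\delta_k$ are mutually orthogonal projections. Primes denote the same objects for the family of $U$.

\emph{The flow.} Starting from the inclusions, solve
\[
\dot J_k=(1-J_kJ_k^*)(M_{k-1}\otimes1)^*\,\bar p_k'M_k,\qquad
\dot J_k'=(1-J_k'J_k'^*)(M_{k-1}'\otimes1)^*\,\bar p_kM_k' .
\]
This vector field is tangent to a compact product of Stiefel manifolds, so the solution exists for all $t\ge0$. The ranges of $M=M_n$ and $M'=M_n'$ remain feasible. Since $(M_{k-1}\otimes1)\dot J_k=\delta_k\bar p_k'M_k$, the product rule gives
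\[
\dot M=XM,\quad X=\sum_k\delta_k\bar p_k',\qquad\dot M'=X'M',\quad X'=\sum_k\delta_k'\bar p_k .
\]
As $\delta_kM=0$, we have $M^*\dot M=0$, and likewise $M'^*\dot M'=0$. The following sum telescopes:
\[
X+X'^*=\sum_k(\delta_k\bar p_k'+\bar p_k\delta_k')=\sum_k(p_{k-1}p_{k-1}'-p_kp_k')=1-p_np_n' .
\]
Therefore $\Gamma(t)=M'^*M$ satisfies $\dot\Gamma(t)=\Gamma(t)-\Gamma(t)\Gamma(t)^*\Gamma(t)$ with $\Gamma(0)=\Gamma$. By uniqueness, its singular vectors are constant, and a singular value $\gamma$ of $\Gamma$ evolves according to
\begin{equation}\label{sv}
\gamma(t)^2=\frac{\gamma^2}{\gamma^2+e^{-2t}(1-\gamma^2)},\qquad\text{whence}\quad\gamma^2\bigl(1-\gamma(t)^2\bigr)\le e^{-2t}(1-\gamma^2).
\end{equation}

\emph{The speed.} Using $\delta_kM=0$ again, we get $\dot M=-Y(1-p_n')M$, where
\[
Y=\sum_k\delta_k(1-\bar p_k')=\tfrac12(1-p_n)(1-p_n')+\tfrac12\sum_{j,k}\operatorname{sgn}(k-j)\,\delta_k\delta_j' .
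\]
We apply the classical dyadic estimate for triangular truncation (cf.\ \cite{KP}). Group the pairs $j\ne k$ by the leading binary digit in which $j-1$ and $k-1$ differ. There are $\lceil\log_2n\rceil$ groups. Each contributes a sum $\sum_I\pm\delta_I\delta'_{I^*}$, where $I$ runs over the dyadic intervals of one length, $I^*$ is the sibling of $I$, and $\delta_I=\sum_{k\in I}\delta_k$. By orthogonality such a sum has norm at most $1$. Thus $\|Y\|\le\lambda:=\frac12(1+\lceil\log_2n\rceil)$, and by symmetry
\[
\dot M^*\dot M\preceq\lambda^2\bigl(1-\Gamma(t)^*\Gamma(t)\bigr),\qquad
\dot M'^*\dot M'\preceq\lambda^2\bigl(1-\Gamma(t)\Gamma(t)^*\bigr).
\]

\emph{The transfer.} Put $|\Gamma|=(\Gamma^*\Gamma)^{1/2}$. By \eqref{sv}, the curves $M(t)|\Gamma|x$ and $M'(t)\Gamma x$ have speed at most $\lambda e^{-t}\|x\|_S$. In the time $1-e^{-t}$, the paths $M(t)|\Gamma|$ and $M'(t)\Gamma$ therefore extend to $[0,1]$ and have cost at most $\lambda$. Here $E=\lambda^2S$, and the left side of the second inequality in \eqref{cost} is zero. They have the same endpoint, because on a unit singular vector their squared distance is $2\gamma^2(1-\gamma(t))\to0$.

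The segment from $1$ to $|\Gamma|$ has cost at most $1$, with $E=S$, because $1-\gamma\le1-\gamma^2\le1$. Follow this segment, then the first path, then the second path backwards. The total cost is at most $1+2\lambda$.
\end{proof}

\begin{lemma}\label{tensor}
Let $M_i(t):W_i\to H_i$, $1\le i\le q$, have cost at most $\kappa$ relative to $S_i\preceq1$. Put $G=\bigotimes_i(1-S_i)$ and $M=\bigotimes_iM_i$. Then $M(t)G$ has cost at most $\kappa$ relative to $S=1-G$.
\end{lemma}

\begin{proof}
Write $M_i^*\dot M_i=S_i^{1/2}R_i$ with $R_i^*R_i\preceq E_i$, and expand $\|\dot Mz\|^2$ by the product rule. The $i$-th diagonal term is at most $\|z\|_{E_i}^2$. For $i\ne j$, let $N$ be the contraction $\bigotimes_{k\ne i,j}M_k^*M_k$. Since operators on different factors commute, the $(i,j)$ term has modulus
\[
\bigl|\langle NS_i^{1/2}R_iz,S_j^{1/2}R_jz\rangle\bigr|=\bigl|\langle NR_iS_j^{1/2}z,R_jS_i^{1/2}z\rangle\bigr|\le\tfrac12\bigl(\|z\|^2_{E_iS_j}+\|z\|^2_{E_jS_i}\bigr).
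\]
Hence $\|\dot Mz\|\le\|z\|_{\tilde E}$, where $\tilde E=\sum_iE_i(1+\sum_{j\ne i}S_j)$. With $\Sigma=\sum_iS_i$ we have $\int\tilde E\preceq\kappa^2\Sigma(1+\Sigma)$.

The $S_i$ commute, and $\prod(1-s_i)(1+\sum s_i)\le1$ for $s_i\in[0,1]$. So $G(1+\Sigma)\preceq1$, and consequently $G\Sigma\preceq S$ and $G^2\Sigma(1+\Sigma)\preceq S$. Thus $E=G\tilde EG$ satisfies $\int E\preceq\kappa^2S$ and the first inequality in \eqref{cost}. The second follows from
\[
|\langle\dot MGx,MGy\rangle|\le\sum_i\|Gx\|_{E_i}\|Gy\|_{S_i}\le\|x\|_E\|Gy\|_\Sigma\le\|x\|_E\|y\|_S.\qedhere
\]
\end{proof}

\begin{proposition}\label{cut}
Let $\tau_1,\dots,\tau_q$ be non-root vertices of $\T$, none a descendant of another, with $m$ distinct fathers. Let $\T_i$ consist of $\tau_i$ and its descendants, and let $\T_0$ be the remaining tree. Then
\[
\kappa(\T)^2\le\kappa(\T_0)^2+\Bigl(\max_{i\ge1}\kappa(\T_i)+2\sqrt{1+\ln m}\Bigr)^2 .
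\]
\end{proposition}

\begin{proof}
Let $W,U$ be feasible, and let $W_i,U_i$ be the members of their families at $\tau_i$. Choose $\kappa>\max_{i\ge1}\kappa(\T_i)$ and $\kappa$-transfers $M_i$ from $W_i$ to $U_i$, with associated operators $\Gamma_i,S_i$. On $\bigotimes_iW_i$ put $\hat\Gamma=\bigotimes_i\Gamma_i$, $G=\hat\Gamma^*\hat\Gamma$ and $\hat S=1-G$. For each father $f$ define
\[
\hat S_f=1-\bigotimes_{\tau_i\in S(f)}(1-S_i),\qquad\text{and let}\quad g(t)=\bigotimes_f(1-t\hat S_f).
\]
The path $g$ goes from $1$ to $G$.

We claim that $g$ and $\hat\Gamma g$ have cost at most $\sqrt\Lambda$ relative to $\hat S$ after a change of time, where $\Lambda=1+\ln m$. On a joint eigenvector, $g(t)=\prod_f(1-ts_f)$ decreases from $1$ to $1-s$, where $s$ is the eigenvalue of $\hat S$. Since $s_f\le s$, we have $|\dot g|\le ms$. Also $t|\dot g|\le1-g(t)\le s$: for independent events of probabilities $ts_f$, the first two quantities are the probabilities that exactly one, and at least one, occurs. So $|\dot g|\le s\,\omega$, where $\omega(t)=\min(m,1/t)$ and $\int_0^1\omega=\Lambda$.

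Use the time $\theta=\Lambda^{-1}\int_0^t\omega$. Let $E$ have the eigenvalue $(dg/d\theta)^2/s$, or $0$ if $s=0$. Then \eqref{cost} holds for both paths, since all operators on $\bigotimes_iW_i$ involved are simultaneously diagonal. Furthermore
\[
\int E\,d\theta=\Lambda\int\frac{\dot g^2}{s\,\omega}\,dt\le\Lambda\int|\dot g|\,dt=\Lambda s,
\]
which proves the claim.

Now follow $g$, then $(\bigotimes_iM_i)G$, then $\hat\Gamma g$ backwards. By Lemmas~\ref{concat} and~\ref{tensor}, this goes from the inclusion to $\hat\Gamma$ at cost at most $\kappa+2\sqrt\Lambda$. Tensor with the identity of $\bigotimes_{\alpha\in\T_0}F_\alpha$ and restrict to $W$. We obtain a path from the inclusion to $Q|_W$, where $Q=\bigotimes_iP_{U_i}$, with the same cost bound relative to the form $\|x-Qx\|^2$.

Its ranges are feasible. Indeed, at each time we apply a tensor product, over the fathers $f$, of maps
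\[
A_f:\bigotimes_{\tau_i\in S(f)}W_i\longrightarrow\bigotimes_{\tau_i\in S(f)}\tilde W_i,
\]
where $\tilde W_i$ is $W_i$, the range of $M_i(t)$, or $U_i$, and so is feasible for $\T_i$. For $\alpha\in\T_0$, apply to $W_\alpha$ those $A_f$ for which $f$ is $\alpha$ or a descendant of $\alpha$. The images are nested and their dimensions do not increase.

In particular, $QW$ and $U$ are feasible for the network on $\T_0$ with spaces $F_\alpha\otimes\bigotimes_{\tau_i\in S(\alpha)}U_i$. Every space feasible for that network is feasible for the original one. Take a transfer from $QW$ to $U$ in it and compose with $Q|_W$. This leads from $Q|_W$ to $P_U|_W$, with cost measured relative to the form $\|Qx-P_Ux\|^2$. The two forms add up to $\|x-P_Ux\|^2$, and Lemma~\ref{concat} completes the proof.
\end{proof}

We can now bound the distortion. A dimension partition tree is called \emph{linear} if its interior vertices form a chain.

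\begin{theorem}\label{upper}
There is an absolute constant $C$ such that:
\begin{enumerate}
\item[(a)] $K(T_D)\le C(\log d)^{3/2}$ for every tree;
\item[(b)] $K(T_D)\le C\log d$ for linear trees, and $K(T_D)\le5$ for the Tucker tree;
\item[(c)] $K(T_D)\le C\sqrt h\,\log(2h)$ for binary trees of depth $h$.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider the network with $F_{\{j\}}=V_j$ and $F_\alpha=\K$ at interior vertices. For $u,v\in\FTle$, the spaces $W=\K u$ and $U=\K v$ are feasible. A $\kappa$-transfer, followed by the segment from $P_Uu$ to $v$, gives a curve in $\FTle$ of length at most
\[
\kappa\|u-P_Uu\|+\|P_Uu-v\|\le\sqrt{1+\kappa^2}\,\|u-v\|.
\]
Hence $K(T_D)^2\le1+\kappa(T_D)^2$.

(a) We prune as in Horton--Strahler ordering and parallel tree contraction \cite{MR}. If the tree is not a chain, cut off the maximal subtrees $\T_i$ that are chains. Each leaf of the remaining tree had at least two sons, so the number of leaves is at least halved. After at most $\log_2d$ cuts a chain remains. Throughout, $m\le d$ and chains have at most $2d$ vertices. Lemma~\ref{chain} and Proposition~\ref{cut} give
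\[
\kappa(T_D)^2\le(1+\log_2d)\bigl(3+\lceil\log_2d\rceil+2\sqrt{1+\ln d}\bigr)^2 .
\]

(b) For a linear tree, cutting off the leaves yields
\[
\kappa(T_D)^2\le(2+\lceil\log_2d\rceil)^2+(2+2\sqrt{1+\ln d})^2.
\]
For the Tucker tree, $\T_0$ is a single vertex and $m=1$, so $\kappa(T_D)^2\le4+16$.

(c) Let $\kappa_k$ be the supremum of $\kappa(\T)$ over trees with at most $2^k$ levels and at most two sons per vertex. Then $\kappa_0\le2$. Cut a tree with at most $2^{k+1}$ levels at level $2^k$, the root having level $0$. Here $1+\ln m\le2^k$, so
\[
\kappa_{k+1}\le\sqrt2\,(\kappa_k+2\cdot2^{k/2}).
\]
By induction $\kappa_k\le2(k+1)2^{k/2}$. Choose $k$ with $h+1\le2^k\le2h$.
\end{proof}

\section{A lower bound for perfect binary trees}\label{sec:lower}

We now show that Theorem~\ref{upper}(c) is sharp up to a power of $\log h$. We construct two tensors that differ in $L$ orthogonal directions of equal size, and show that the rank constraints force these differences to be removed essentially one after another. As in \cite{FS}, it is convenient to pass to a tangent cone.

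\begin{theorem}\label{lower}
There is an absolute constant $c>0$ such that the perfect binary tree of depth $h$ satisfies $K(T_D)\ge c\sqrt{h/\log(2h)}$. This holds already with $V_j=\K^2$ and all $r_\alpha\le3$.
\end{theorem}

\begin{proof}
Let $L\ge2$, $s=1/(10L)$ and $s'=\sqrt{1-s^2}$. Let $N=2^p$ be the least power of two with $N\ge12800L^3\ln(4L)$. We show that $K(T_D)\ge\sqrt L/6$ whenever $h\ge(p+1)(L+1)+1$. This suffices, since $p=O(\log L)$ and $K(T_D)\ge1$.

\emph{Step 1: two tensors.} To each word $w$ of length $|w|\le L+1$ over $\{1,\dots,N\}$ we assign a vertex $\alpha_w$. The empty word gets the root. The vertices $\alpha_{w1},\dots,\alpha_{wN}$ are the descendants of the right son of $\alpha_w$ lying $p$ levels below that son. We identify $\V_D$ with the multi-affine polynomials in one variable per leaf, the monomials being orthonormal. Let $z_w$ be the variable of some leaf under the left son of $\alpha_w$. Put $r_\alpha=2$ at the vertices $\alpha_w\ne D$, and $r_\alpha=3$ at the other non-root vertices.

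Let $\sigma\in\{0,s\}$ and $\varepsilon>0$. Set $\Omega_w=1$ and $\phi_w=z_w$ for $|w|=L+1$. For $|w|\le L$ define
\[
\phi_w=s'z_w\prod_k\Omega_{wk}+\sigma\prod_k\phi_{wk},\qquad
\Omega_w=\prod_k\Omega_{wk}+\varepsilon_wz_w\sum_k\phi_{wk}\prod_{l\ne k}\Omega_{wl},
\]
where $\varepsilon_w=\varepsilon N^{-(|w|+1)/2}$ if $|w|<L$, and $\varepsilon_w=0$ if $|w|=L$.

Then $\Omega_\emptyset\in\FTle$. To see this, use the space $\operatorname{span}\{\Omega_w,\phi_w\}$ at $\alpha_w$. At an intermediate vertex lying above the $\alpha_{wk}$ with $k\in I$, use the span of $\prod_I\Omega_{wk}$, $\prod_I\phi_{wk}$ and $\sum_{k\in I}\phi_{wk}\prod_{I\setminus\{k\}}\Omega_{wl}$. Each remaining vertex contains at most one of the variables $z_w$.

Let $\psi_w$ be the value of $\phi_w$ for $\sigma=s$ and $\varepsilon=0$. From now on, $w$ ranges over the words with $1\le|w|\le L$, and $w^-$ is $w$ without its last letter. We have $\psi_w=s'z_w+s\eta_w$, where $\eta_w=\prod_k\psi_{wk}$ is a unit vector orthogonal to $z_w$. The two choices of $\sigma$ give $\Omega_\emptyset=1+\varepsilon y^0+O(\varepsilon^2)$ and $\Omega_\emptyset=1+\varepsilon y^1+O(\varepsilon^2)$, with
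\[
y^0=\sum_wN^{-|w|/2}z_{w^-}\,s'z_w,\qquad y^1=\sum_wN^{-|w|/2}z_{w^-}\psi_w .
\]
The monomials of the form $z_{w^-}\mu$, with $\mu\ne1$ a monomial in the variables of $\alpha_w$, form disjoint sets for different $w$. In particular, $\|y^1-y^0\|=s\sqrt L$.

\emph{Step 2: the limit curve.} Let $K>\dis(\FTle)$. Join the two tensors by a curve $x^\varepsilon$ in $\FTle$ of constant speed, whose length is at most $K$ times their distance. By the Arzel\`a--Ascoli theorem, a subsequence of $(x^\varepsilon-1)/\varepsilon$ converges as $\varepsilon\to0$ to a Lipschitz curve from $y^0$ to $y^1$, of length $\ell\le Ks\sqrt L$. It remains to prove $\ell\ge sL/6$, and we may assume $\ell\le sL$.

Fix a point $y$ of this curve. The flattening of $x^\varepsilon$ at $\alpha_w$ has rank at most $2$. Take the Schur complement of its constant coefficient, divide by $\varepsilon$, and let $\varepsilon\to0$. It follows that the block of the flattening of $y$ with nonconstant row and column monomials has rank at most $1$. So all its columns are multiples of one unit vector $\xi_w\in\V_{\alpha_w}$.

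Let $y_w$ be $N^{|w|/2}$ times the column of this block indexed by $z_{w^-}$, and put $f_w=\operatorname{Re}\langle y_w,\eta_w\rangle/s$. The $y_w$ depend linearly on $y$, and for every tensor $y$ we have
\begin{equation}\label{bessel}
\sum_wN^{-|w|}\|y_w\|^2\le\|y\|^2 .
\end{equation}
Call $w$ \emph{tame} if $\|y_w-s'z_w\|\le sL=1/10$. Let $b_i$ be the proportion of words of length $i$ that are not tame. Applying \eqref{bessel} to $y-y^0$ gives $\sum_ib_i\le1$.

\emph{Step 3: rigidity.} Suppose that $w$ is tame and $f_w\le3/4$. The unit vector $\nu=sz_w-s'\eta_w$ is orthogonal to $\psi_w$, and
\[
\operatorname{Re}\langle y_w,\nu\rangle\ge s(s'/4-1/10),\qquad\|y_w\|\le11/10 .
\]
As $y_w\in\K\xi_w$ and $s'\ge0.99$, we get $|\langle\xi_w,\nu\rangle|\ge s/8$. Therefore
\begin{equation}\label{angle}
|\langle\xi_w,\psi_w\rangle|\le e^{-s^2/128}.
\end{equation}

Now suppose that $w$ is tame, $|w|<L$ and $f_w>1/4$. Project $y_w$ onto the span of the products of one nonconstant monomial from each $\alpha_{wk}$. This span contains $\eta_w$ and is orthogonal to $z_w$. For each $k$, the fibres of the projection in direction $\alpha_{wk}$ are multiples of columns of the block for $wk$. So the projection is a multiple of $\prod_k\xi_{wk}$, of norm at most $sL$. Consequently
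\[
s/4<sL\prod_k|\langle\xi_{wk},\psi_{wk}\rangle| .
\]
By \eqref{angle}, at most $128s^{-2}\ln(4L)\le N/L$ of the words $wk$ are tame with $f_{wk}\le3/4$.

Let $o_i$ and $o_i'$ be the proportions of words of length $i$ with $f_w>1/4$ and with $f_w>3/4$. We have shown that $o_{i+1}'\ge o_i-b_i-b_{i+1}-1/L$ for $i<L$. Summing and telescoping,
\begin{equation}\label{transition}
\sum_{i=1}^L(o_i-o_i')\le(o'_L-o'_1)+2+1+(1-o'_L)\le4 .
\end{equation}

\emph{Step 4: the length.} Take a $C^1$ function $\chi$ with $\chi=0$ on $(-\infty,1/4]$, $\chi=1$ on $[3/4,\infty)$ and $|\chi'|\le3$. Along the curve, $\Xi=\sum_wN^{-|w|}\chi(f_w)$ goes from $0$ to $L$. By Cauchy--Schwarz, \eqref{transition} and \eqref{bessel},
\[
|\dot\Xi|\le3\cdot\sqrt4\,\Bigl(\sum_wN^{-|w|}\dot f_w^2\Bigr)^{1/2}\le\frac6s\,\|\dot y\|
\]
almost everywhere. Hence $\ell\ge sL/6$.
\end{proof}

\section{The geometry of the manifold of fixed tree-based rank}\label{fixed}

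The curves of Section~\ref{bounded} may pass through tensors of lower rank. Over $\R$ this cannot always be avoided, and the following definition identifies the exceptions. Let $\rr$ be admissible, and let $n_\alpha\le\infty$ be the dimension of the space of cores at $\alpha$. Thus $n_\alpha$ is the product of the ranks of the edges at $\alpha$, multiplied by $\dim V_j$ if $\alpha=\{j\}$. Since full cores exist, $n_\alpha\ge r_e^2$ for each edge $e$ at $\alpha$.

\begin{definition}\label{unob}
Draw an arrow leaving $\alpha$ along the edge $e$ whenever $n_\alpha=r_e^2$. A vertex with no outgoing arrow is a \emph{sink}. We say that $\rr$ is \emph{unobstructed} if from every vertex some directed path, possibly of length zero, leads to a sink.
\end{definition}

\begin{example}
If no edge carries two arrows, then $\rr$ is unobstructed. For $d=2$, the only obstructed case is that of invertible square matrices. For $d=4$, with $S(D)=\{\{1,2\},\{3,4\}\}$, the ranks $r_j=2$ and $r_{\{1,2\}}=r_{\{3,4\}}=4$ are obstructed, even if the $V_j$ are infinite-dimensional.
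\end{example}

\subsection{From bounded rank to fixed rank}

In this subsection the $V_j$ are finite-dimensional Hilbert spaces, $\rr$ is admissible, and either $\K=\C$ or $\rr$ is unobstructed. We write $\rho=\rho_{\FT}$. The strategy of pushing curves into the top stratum comes from \cite{KKKL,KPR}.

\begin{lemma}\label{crude}
For $u,v\in\FT$ we have $\rho(u,v)\le n\|u-v\|$, where $n=\#T_D$.
\end{lemma}

\begin{proof}
List the vertices as $\alpha_1,\dots,\alpha_n=D$, with sons before fathers. Let $P_k$ be the orthogonal projection onto $U^{\min}_{\alpha_k}(v)\otimes\V_{D\setminus\alpha_k}$. Put $x_0=u$, $x_k=P_kx_{k-1}$ for $0<k<n$, and $x_n=v$. Since $P_kv=v$, we have $\|x_k-x_{k-1}\|\le\|x_{k-1}-v\|\le\|u-v\|$.

Fix cores for $v$. Inductively, $x_{k-1}$ has a representation that agrees with that of $v$ at $\alpha_1,\dots,\alpha_{k-1}$, and $x_k$ is obtained from it by changing only the core at $\alpha_k$. Indeed, for $k<n$ the new core is the core of $v$ times a matrix, and this matrix can then be absorbed by the father. In particular $x_k\in\FTle$.

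Each $x_k$ is polynomial in the cores of $u$, and equals $v$ when $u=v$. So all $x_k$ lie in $\FT$ unless the cores of $u$ belong to a proper algebraic subset. After moving $u$ along an arbitrarily short curve in $\FT$, we may assume that all $x_k\in\FT$.

It remains to join two tensors $x,x'\in\FT$, whose representations differ only at one vertex $\alpha$, by a curve of length close to $\|x-x'\|$. Suppose that an arrow goes from $\alpha$ to $\beta$. The core of $x$ at $\alpha$ is then an invertible square matrix along that edge. So the other core is this one times a matrix, which can be absorbed at $\beta$. Thus, if $\K=\R$, we may follow arrows and assume that $\alpha$ is a sink.

The cores at $\alpha$ that are deficient along $e$ form a determinantal variety of codimension $n_\alpha/r_e-r_e+1$ over $\K$. Its real codimension is at least $2$ if $\alpha$ is a sink or $\K=\C$. Hence a broken line between the two cores, with a generic corner near their midpoint, consists of full cores. Its image under $\Theta$ is the required curve.
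\end{proof}

\begin{proposition}\label{same}
On $\FT$, the distances $\rho_{\FT}$ and $\rho_{\FTle}$ coincide.
\end{proposition}

\begin{proof}
By Lemma~\ref{crude} and density, $\rho$ extends to a metric $\bar\rho$ on $\FTle$ with $\bar\rho(x,y)\le n\|x-y\|$. We must show that the $\bar\rho$-distance between the ends of a Lipschitz curve $x(t)$ in $\FTle$ is at most its length.

First let $x(t)=\Theta(A(t))$ with $A$ polynomial in $t$. Choose a full $B$ and a small $\varepsilon$ such that $A(0)+\varepsilon B$ is full. Then $\Theta(A(t)+\varepsilon B)\in\FT$ for all but finitely many $t$. By continuity of $\bar\rho$, the assertion holds for this curve. Now let $\varepsilon\to0$.

Next let $y_i\to y$ in $\FTle$, all these tensors having the same tree-based rank. We claim that
\begin{equation}\label{local}
\bar\rho(y,y_i)\le(1+o(1))\|y_i-y\| .
\end{equation}
This is trivial if $y=0$. Otherwise apply Proposition~\ref{chart} to the rank of $y$. The curve $\Phi((1-t)\Psi(y)+t\Psi(y_i))$ has velocity $y_i-y+O(\|y_i-y\|^2)$. After padding its cores with zeros, it is of the polynomial type just treated. This proves \eqref{local}.

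For a general Lipschitz curve, the function $\varphi(t)=\bar\rho(x(0),x(t))$ is Lipschitz. Divide $[0,1]$ into finitely many sets according to the rank of $x(t)$. Only countably many $t$ are isolated in their set. At every other $t$ where $x$ and $\varphi$ are differentiable, \eqref{local} gives $|\dot\varphi(t)|\le\|\dot x(t)\|$. Integration completes the proof.
\end{proof}

\subsection{$\FT$ as a bi-Lipschitz embedded submanifold}

We return to Banach spaces and state the main result.

\begin{theorem}\label{main}
Let $V_1,\dots,V_d$ be Banach spaces over $\K$, let $\|\cdot\|_D$ satisfy \eqref{norm}, and let $\rr$ be admissible. The inclusion of the manifold $\FT$, with its geodesic distance, into $\mathbf X$ is a bi-Lipschitz embedding if and only if $\K=\C$ or $\rr$ is unobstructed. In that case
\[
\dis(\FT)\le c_1c_2\,K(T_D)\prod_{j=1}^d(2r_j).
\]
If in addition the $V_j$ are Hilbert spaces and $\|\cdot\|_D$ is the canonical norm, then
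\[
\dis(\FT)\le K(T_D)\le C(\log d)^{3/2}.
\]
The same bounds hold for $\FTle$, whether or not $\rr$ is obstructed.
\end{theorem}

\begin{proof}
\emph{The bounds.} Two tensors $u,v\in\FTle$ lie in $\bigotimes_jE_j$ for some subspaces $E_j\subset V_j$ with $\dim E_j=\min(\dim V_j,2r_j)$. Replacing $V_j$ by $E_j$ changes no arrow. In the Hilbert case the bounds now follow from the definition of $K(T_D)$, Proposition~\ref{same} and Theorem~\ref{upper}.

In general, choose an Auerbach basis of each $E_j$ and declare it orthonormal. Let $\|\cdot\|_2$ be the resulting norm on $\bigotimes_jE_j$, and put $m=\prod_j\dim E_j$. By Hahn--Banach and \eqref{norm}, every coefficient of a tensor $x$ is at most $c_1\|x\|_D$ in modulus. Also $\|x\|_D$ is at most $c_2$ times the sum of these moduli. Thus
\[
\|x\|_2\le c_1\sqrt m\,\|x\|_D,\qquad\|x\|_D\le c_2\sqrt m\,\|x\|_2,
\]
and the Hilbert bound carries over with the factor $c_1c_2m$.

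\emph{The obstruction.} Let $\K=\R$ and let $\rr$ be obstructed. Among the vertices from which no sink can be reached, choose a strongly connected component $\mathcal C$ that no arrow leaves. It is a connected subgraph with at least two vertices, and each of its edges carries both arrows. So these edges have a common rank $q$, and $n_\alpha=q^2$ on $\mathcal C$. An \emph{outer} edge, meaning one with exactly one end in $\mathcal C$, has rank less than $q$.

If $q=1$, there are no outer edges and all $V_j$ are one-dimensional. Then $\FT\cong\R\setminus\{0\}$ is disconnected.

Let $q\ge2$. Since $n_\alpha=q^2$, the graph $\mathcal C$ is a path. The remaining factors of a core have total dimension $q$ at either end of this path, and dimension $1$ at its inner vertices. Contracting the cores of $\mathcal C$ therefore produces a $q\times q$ matrix $Z$. Every $x\in\FT$ has the form
\begin{equation}\label{form}
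x=\Bigl(\bigotimes_{e\text{ outer}}B_e\Bigr)Z,
\end{equation}
where $Z$ is invertible and $B_e$ maps $\R^{r_e}$ injectively into the tensor space beyond $e$.

Any $Z$ of rank at least $q-1$ has flattening rank $r_e$ along every outer edge $e$. This is clear if $r_e=1$. Otherwise $r_e$ is a proper divisor of $q$, and a deficiency would give $\operatorname{rank}Z\le q-q/r_e\le q-2$.

Fix the maps $B_e$ of one element of $\FT$, and denote the right side of \eqref{form} by $x(Z)$. If $Z$ is invertible, place $Z$ at one end of $\mathcal C$ and identity matrices at its other vertices. These cores are full, so $x(Z)\in\FT$. Choose left inverses $\Lambda_e$ of the $B_e$ whose components are finite sums of products of continuous functionals. By \eqref{norm}, $\Lambda=\bigotimes_e\Lambda_e$ is bounded, and $\Lambda x(Z)=Z$.

Put $Z_t=\operatorname{diag}(1,\dots,1,t)$. There is a ball $\mathcal B$ centred at $x(Z_0)$ on which $\Lambda x$ has rank at least $q-1$. Let $x\in\mathcal B\cap\FT$, and write it as in \eqref{form}, with data $B_e'$ and $Z'$. Then $\Lambda x=(\bigotimes_e\Lambda_eB_e')Z'$ has flattening rank $r_e$ along each outer edge. So every square matrix $\Lambda_eB_e'$ is invertible, and $\det\Lambda x\ne0$.

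Since $\det\Lambda x(Z_{\pm t})=\pm t$, every curve in $\FT$ from $x(Z_t)$ to $x(Z_{-t})$ must leave $\mathcal B$. Both points tend to the centre of $\mathcal B$ as $t\to0$. Hence $\dis(\FT)=\infty$.
\end{proof}

\begin{remark}
The lower bound of Theorem~\ref{lower} also holds for manifolds covered by Theorem~\ref{main}. Enlarge each $V_j$ to $\K^4$. This does not decrease $\dis(\FTle)$, since the orthogonal projection onto $(\K^2)^{\otimes d}$ does not increase ranks or lengths. The rank $\mathfrak s$ of $\Theta(A)$ for generic $A$ is admissible, and $\mathcal{FT}_{\mathfrak s}$ is dense in $\FTle$. Hence $\dis(\mathcal{FT}_{\mathfrak s})\ge\dis(\FTle)$. Finally, $\mathfrak s$ is unobstructed: by the proof above, an obstruction requires a leaf with $\dim V_j=q$, or a composite $q$, whereas here $q\le3$.
\end{remark}

For general norms, an exponential factor in Theorem~\ref{main} cannot be avoided.

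\begin{example}
Let $d=2k$, $V_1=V_{k+1}=\R^{2r}$, and $V_j=\R^r$ otherwise, all Euclidean. Regard tensors as $2n\times2n$ matrices, where $n=r^{k}$ and the first $k$ factors index the rows. With the nuclear norm $\|\cdot\|_1$, define
\[
\|x\|_D=\min_\lambda\bigl(\|x-\lambda I\|_1+|\lambda|\bigr).
\]
This norm lies between the spectral and the nuclear norm, so \eqref{norm} holds with $c_1=c_2=1$. For any tree, the tensors $u=\operatorname{diag}(I_r,0)\otimes I_r^{\otimes(k-1)}$ and $v=u-I$ have the same rank $\rr$, with all $r_j=r$. Also $\|u-v\|_D\le1$.

A curve of length $\ell$ in $\FTle$ from $u$ to $v$ contains a point $x$ of trace zero, and $x$ has matrix rank at most $n$. Write $x=u+\lambda I+y$ with $\|y\|_1\le\ell$. Taking traces gives $|\lambda+\frac12|\le\ell/(2n)$. So all singular values of $u+\lambda I$ are at least $\frac12-\ell/(2n)$. Since $y$ reduces its rank to at most $n$, Mirsky's theorem gives $\ell\ge\|y\|_1\ge n/2-\ell/2$. Thus $\FT$ and $\FTle$ have distortion at least $r^{d/2}/3$.
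\end{example}

\subsection{On time-dependent approximation}

Error bounds for the Dirac--Frenkel principle, such as those in \cite{KL}, compare its solution with a best approximation that is assumed to be differentiable in time. Best approximations can jump. Theorem~\ref{main} shows that a near-best approximation of fixed rank and controlled speed nevertheless exists, with no lower bound on singular values.

\begin{corollary}
Under the hypotheses of Theorem~\ref{main}, let $\K=\C$ or let $\rr$ be unobstructed, and let $K>\dis(\FT)$. Let $u:[0,\tau]\to\mathbf X$ be $\mu$-Lipschitz, with $\operatorname{dist}(u(t),\FTle)<\varepsilon\le\mu\tau$ for all $t$. Then there is a $3K\mu$-Lipschitz curve $v:[0,\tau]\to\FT$ with $\|u(t)-v(t)\|_D\le(3K+2)\varepsilon$ for all $t$.
\end{corollary}

\begin{proof}
Take a uniform grid $(t_k)$ with step $\Delta\in[\varepsilon/\mu,2\varepsilon/\mu]$. By density, choose $v(t_k)\in\FT$ within $\varepsilon$ of $u(t_k)$. Consecutive values are at distance at most $2\varepsilon+\mu\Delta\le3\mu\Delta$, so they can be joined in $\FT$ at speed at most $3K\mu$. Comparison with the nearest grid point bounds the error by $\varepsilon+(3K+1)\mu\Delta/2\le(3K+2)\varepsilon$.
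\end{proof}

\end{document}
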